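# Adaptive and Minimax Confidence Intervals for a Regression Slope Under Approximate Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how short a confidence interval for a regression slope can be when both nuisance vectors have approximate sparsity index below 1/2. Bradic, Chernozhukov, Newey and Zhu bounded from below the expected length, over a small class, of an interval that is valid over a larger class. In their Gaussian model with polynomially many controls, we find the exact exponent of this length for every pair of classes. The exponent can depend on the small class, so intervals can adapt by a power of $n$. We then determine, up to a factor $1+o(1)$, the minimax length, the minimax risk and, under a balance condition on the indices, the adaptive length. The constants come from an obstacle problem for subharmonic functions.

## 1 Introduction

An interval for one coefficient of a high dimensional regression must leave room for confounders whose effects are too small to estimate. Bradic, Chernozhukov, Newey and Zhu (2019), BCNZ below, measured this room under approximate sparsity. The control coefficients in the outcome and treatment equations are assumed to have $s$-term approximations with errors of order $s^{-\xi_1}$ and $s^{-\xi_2}$.

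Call this class $\Lambda$, and let $\Lambda'\subseteq\Lambda$ have indices $\xi_i'\ge\xi_i$. Let $\mathcal L(\Lambda',\Lambda)$ be the smallest worst-case expected length over $\Lambda'$ of an interval valid over $\Lambda$. Write $\bar\xi$ and $\underline\xi$ for the larger and smaller index. Theorem 1 of BCNZ states that in a Gaussian model with $\bar\xi\le1/2$,
$$\mathcal L(\Lambda',\Lambda)\gtrsim(\ln p/n)^{2\bar\xi/(2\bar\xi+1)}.\tag{1.1}$$
Root-$n$ length is thus out of reach even on $\Lambda'$. The bound does not say what the optimal length is, or whether it depends on $\Lambda'$.

We answer both questions for $\bar\xi<1/2$ and $p=n^{d+o(1)}$, $d>1$. Put $k=n^{1/(2\underline\xi+1)}$ and define $k'$ in the same way from $\Lambda'$. Our first result is
$$\mathcal L(\Lambda',\Lambda)=n^{o(1)}\min\Big\{\frac{\sqrt p}{n},\ \frac{m^{1/2-\bar\xi}}{\sqrt n}\Big\},\qquad m=\min\{k,\max(k',\sqrt p)\}.\tag{1.2}$$
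For unequal indices and a range of $p$ below $k^2$, an interval can be polynomially shorter on $\Lambda'$ than the minimax length. When $p\ge k^2$ the exponent no longer depends on $\Lambda'$.

Our second result gives the leading constant. It has the form
$$\mathcal L(\Lambda',\Lambda)\sim2(1-\alpha)\,c_*\Big(\frac{\tau^2\ln n}{n}\Big)^{(\xi_1+\xi_2)/(2\underline\xi+1)}.\tag{1.3}$$
Here $1-\alpha$ is the coverage, $c_*$ depends only on $\Lambda$, and $\tau$ carries the dependence on $d$ and $\Lambda'$. Formula (1.3) shows that adaptation can persist in the constant after it has left the exponent.

All results are for the model in which (1.1) is stated. The lower bounds extend to any larger model. The upper bounds use Gaussian controls with known covariance, and our procedures are meant to show attainability rather than for practice.

The closest work after BCNZ is Cai and Guo (2017), who study adaptive length under strict sparsity up to constants; see also Bradic, Fan and Zhu (2022). Liu, Wang and Wang (2023) obtain root-$n$ estimators when either nuisance is sparse enough. Gu (2026) gives optimal rates in terms of the errors of a black-box learner. Armstrong, Kolesár and Kwon (2020) give near-optimal intervals for convex classes, which ours are not. Rates for sparse quadratic functionals are in Cai and Low (2005), Collier, Comminges and Tsybakov (2017), and Cai and Tan (2017). None of these papers gives (1.2) or (1.3).

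Several tools are borrowed. Choosing the length by a test follows Nickl and van de Geer (2013), and the lower bounds integrate coverage probabilities as in Pratt (1961). Obtaining priors by duality and analyzing the dual with complex analysis follows Polyanskiy and Wu (2019). We pass from normal means to regression through the "less noisy" order of Körner and Marton (1977), using a local version of the $\chi^2$ criterion of Makur and Polyanskiy (2018).

Section 2 sets up the model and Section 3 states the results. Section 4 constructs the intervals and Section 5 gives their properties. Proofs are in the appendices.

## 2 The Regression Slope and Approximate Sparsity

**ASSUMPTION 1:** *The observations $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d. with*
$$Y_i=D_i\theta+Z_i^\top\gamma+\varepsilon_i,\qquad D_i=Z_i^\top\boldsymbol\pi+u_i,$$
*where $Z_i\sim N(0,I_p)$, $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ and $u_i\sim N(0,\sigma_u^2)$ are independent.*

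For vectors or square summable sequences define
$$\mathcal M_{C,\xi}=\Big\{v:\min_{\|a\|_0\le s}\|v-a\|_2\le Cs^{-\xi}\text{ for all integers }s\ge1\Big\}.$$
Fix $C_1,C_2>0$, $M\ge2$ and $\alpha\in(0,1)$. The class $\Lambda$ consists of all parameters with $\theta\in\mathbb R$, $\gamma\in\mathcal M_{C_1,\xi_1}$, $\boldsymbol\pi\in\mathcal M_{C_2,\xi_2}$ and $\sigma_\varepsilon^2,\sigma_u^2\in[1/M,M]$. The class $\Lambda'$ has $\xi_i'$ in place of $\xi_i$. Put
$$\mathcal L(\Lambda',\Lambda)=\inf_{CI}\sup_{\Lambda'}E|CI|,\qquad\mathcal R(\Lambda)=\inf_{\hat\theta}\sup_\Lambda E|\hat\theta-\theta|.$$
The first infimum is over intervals with coverage at least $1-\alpha$ on all of $\Lambda$.

**ASSUMPTION 2:** *$0<\underline\xi\le\bar\xi<1/2$, $\xi_i'\ge\xi_i$ for $i=1,2$, and $\ln p/\ln n\to d\in(1,\infty)$.*

Both assumptions hold throughout. We write $L=\ln n$ and
$$\kappa=\frac1{2\underline\xi+1},\quad\kappa'=\frac1{2\underline\xi'+1},\quad\rho=\frac12+\Big(\frac12-\bar\xi\Big)\kappa,\qquad k=n^\kappa,\quad k'=n^{\kappa'},\quad K=n^\rho.$$
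Then $1-\rho=(\xi_1+\xi_2)\kappa$. Also $1/2<1/(2\bar\xi+1)\le\rho\le\kappa<1$, and the two middle inequalities are strict when $\xi_1\ne\xi_2$.

## 3 Optimal Length of Confidence Intervals

### 3.1 The Exponent

**THEOREM 1:** *Equation (1.2) holds.*

For $d\ge2\kappa$ the length is $n^{\rho-1+o(1)}$, which exceeds (1.1) by a power of $n$ whenever $\xi_1\ne\xi_2$. For $2\rho<d<2\kappa$ and $\underline\xi'>\underline\xi$, it is polynomially smaller than $\mathcal L(\Lambda,\Lambda)$.

For example, take $\xi=(0.4,0.1)$, $\xi'=(1,1)$ and $d=5/4$. Up to factors $n^{o(1)}$, the minimax length is $n^{-5/12}$, the adaptive length is $n^{-7/16}$, and the right side of (1.1) is $n^{-4/9}$.

Theorem 1 also shows that (1.1) fails for $1<d<2/(2\bar\xi+1)$. The latest version of BCNZ assumes $n\lesssim\sqrt p\ln p$, which excludes that range.

### 3.2 The Constant

Two quantities enter. The first is the largest confounding that coefficients below a level $\lambda$ can produce. With $A_1=C_1/\sqrt M$ and $A_2=C_2\sqrt M$, let
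$$\omega(\lambda)=\sup\Big\{\sum_{j\ge1}a_jb_j:\ a\in\mathcal M_{A_1,\xi_1},\ b\in\mathcal M_{A_2,\xi_2},\ a_j^2+b_j^2\le\lambda^2\text{ for all }j\Big\}.$$

**PROPOSITION 2:** *As $\lambda\to0$, $\omega(\lambda)\sim\omega_*\lambda^{2-2\rho}$ for some $\omega_*\in(0,\infty)$. If $\xi_1\ne\xi_2$, and $\bar A,\underline A$ are the constants attached to $\bar\xi,\underline\xi$, then*
$$\omega_*=\frac{(1+2\bar\xi)\bar A}{(1-2\bar\xi)\sqrt{2\bar\xi}}\,N_1^{1/2-\bar\xi},\qquad N_1=\frac{\bar\xi(1+2\underline\xi)}{\underline\xi(1+2\bar\xi)}\,(2\underline\xi\,\underline A^2)^\kappa.$$

Put $r_n(t)=M\omega_*(t^2L/n)^{1-\rho}$.

The second quantity is the level below which coefficients can be concealed. For $T,S>0$ and $R\ge0$, let $\mathcal V(T,S,R)$ be the set of continuous subharmonic functions $v$ on $\mathbb C$ with
$$v(x+iy)\le\frac{y^2}2+\min\Big\{\frac{x^2}2-T,\ S\Big\},\qquad v(x)\le R\quad(x,y\in\mathbb R).$$
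Define
$$\tau(T,S,R)=\inf\Big\{t>0:\ \sup_{v\in\mathcal V(T,S,R)}\ \sup_{|x|\le t}v(x)\ge0\Big\}.$$
Informally, $n^v$ is the size of the mean function of a statistic, continued to the complex plane. The parameters $T$ and $S$ limit its variance on null and non-null coordinates, and $R$ limits its mean.

**THEOREM 3:** *(a) Let $d>2\rho$ and $\tau_0=\tau(d/2-\rho,\ \rho-\kappa/2,\ 0)$. Then*
$$\mathcal L(\Lambda,\Lambda)\sim2(1-\alpha)r_n(\tau_0),\qquad\mathcal R(\Lambda)\sim r_n(\tau_0).$$
*(b) Let $d>2\kappa$ and $\underline\xi'>\underline\xi$. Suppose that*
$$\frac{2\xi_1'+1}{2\xi_2'+1}\ \text{ lies in the closed interval with endpoints }\ 1\ \text{ and }\ \frac{2\xi_1+1}{2\xi_2+1}.\tag{3.1}$$
*Then, with $\tau_1=\tau(d/2-\kappa,\ \kappa-\kappa'/2,\ \kappa-\kappa')$,*
$$\mathcal L(\Lambda',\Lambda)\sim2(1-\alpha)r_n(\tau_1).$$

Both conditions on $d$ hold when $d\ge2$. Condition (3.1) says that $\Lambda'$ is no more unbalanced than $\Lambda$, and it always holds if $\xi_1'=\xi_2'$. Only the lower bound uses it. We do not determine the constant when it fails.

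**PROPOSITION 4:** *Let $\sigma(T,U)=2\sqrt{T+U}-\sqrt{2U}$ for $U\le T$ and $\sigma(T,U)=\sqrt{2T}$ for $U\ge T$.*

*(a) If $R\le S$, then $\sigma(T,S)\le\tau(T,S,R)\le\sigma(T,R)$.*

*(b) $\tau(T,S,0)^2\ge8T/\pi$, and $\tau(T,S,0)^2/T\to8/\pi$ as $S/T\to\infty$.*

Thus for $2\kappa<d\le4\kappa-2\kappa'$ we have $\tau_1^2=d-2\kappa$, while $\tau_0^2\ge(4/\pi)(d-2\rho)$. In that range the adaptive length is asymptotically at most $(\pi/4)^{1-\rho}$ times the minimax length.

As $\kappa'\to0$, $\tau_1$ tends to the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). As $d\to\infty$, both $\tau_0^2$ and $\tau_1^2$ are asymptotic to $2d$, so the gain from adaptation vanishes.

## 4 Estimation and Inference

Use the first $n_0=\lceil\sqrt n\rceil$ observations for pilot estimates. Let $(\tilde\theta,\tilde\gamma)$ and $\tilde{\boldsymbol\pi}$ be the least squares fits of the two equations, with at most $\lceil L\rceil$ controls each. On the other $n_1=n-n_0$ observations form
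$$X_i=\begin{pmatrix}Y_i-\tilde\theta D_i-Z_i^\top\tilde\gamma\\ D_i-Z_i^\top\tilde{\boldsymbol\pi}\end{pmatrix},\qquad\hat\Gamma=\frac1{n_1}\sum_iX_iX_i^\top,\qquad W_j=(n_1\hat\Gamma)^{-1/2}\sum_iX_iZ_{ij}.$$
The following functions take the place of a threshold rule.

**LEMMA 5:** *Let $t>\tau(T,S,R)$. There are $c>0$, $\beta\in(0,1)$ and, for large $n$, an even entire function $\chi$ with these properties. It is real and nondecreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi(t\sqrt L)=1$ and a finite limit $\chi_\infty$. For all $z\in\mathbb C$,*
$$|\chi(z)|\le n^{-T-c}e^{\beta|z|^2/2},\qquad(1+|z|^2)\,|\chi_\infty-\chi(z)|\le n^{S-c}e^{\beta(\operatorname{Im}z)^2/2}.\tag{4.1}$$
*If $R>0$, then $\chi_\infty\le n^{R-c}$. If $R=0$, then $\psi=\chi/\chi_\infty$ satisfies $0\le1-\psi(x)\le\min(1,t^2L/x^2)$ on $\mathbb R$.*

For an even entire $\psi$ and $z\in\mathbb C^2$, write $\psi[z]=\psi(\sqrt{z_1^2+z_2^2})$, which is entire. Let $(\mathcal HF)(w)=E\,F(w+iN)$ with $N\sim N(0,I_2)$. With $G=\mathcal H(zz^\top\psi[z])$, define
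$$\hat\Sigma=\hat\Gamma-\hat\Gamma^{1/2}\Big(\frac1{n_1}\sum_{j=1}^pG(W_j)\Big)\hat\Gamma^{1/2},\qquad\hat\theta_\psi=\tilde\theta+\operatorname{clip}(\hat\Sigma_{12}/\hat\Sigma_{22}).$$
Here clip is projection on $[-1,1]$, and a ratio with zero denominator is set to zero. We use three intervals. Fix $\eta>0$.

**Interval $CI_1$.** Take $\psi$ from Lemma 5 with $(T,S,R)=((d-1)/2,(1-\kappa)/2,0)$. Let
$$\hat U=\sum_j\big(1-2e^{-|W_j|^2/2}\big),\qquad\hat m=\min\{Lk,\ \max(\hat U,0)+L\sqrt p\}.$$
The interval is $\hat\theta_\psi\pm L^2\hat m^{1/2-\bar\xi}/\sqrt n$. If $d<2$, also form the interval of half-length $L\sqrt p/n$ around the estimator with $\psi\equiv1$, and report the shorter one. No knowledge of $\Lambda'$ is used.

**Interval $CI_2$.** Take $\psi$ with the parameters of Theorem 3(a) and $t=t_0>\tau_0$. The interval is $\hat\theta_\psi\pm(1+\eta)r_n(t_0)$.

**Interval $CI_3$.** Take $\chi$ and $c$ with the parameters of Theorem 3(b) and $t=t_1>\tau_1$. Put $g=\mathcal H(\chi[z])$ and $k_*=kn^{-c/2}$. Start from $CI_2$, and change its half-length to $(1+\eta)r_n(t_1)$ if
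$$\sum_j\big\{g(W_j)+g(W_j)^2/k_*\big\}\le Lk_*/2.\tag{4.2}$$
The squared term keeps the test valid on $\Lambda$, where $\sum_jg(W_j)$ can have a much larger variance than on $\Lambda'$.

## 5 Large Sample Properties of the Intervals

**THEOREM 6:** *Assume $d>2\rho$ for $CI_2$, and assume $d>2\kappa$ and $\underline\xi'>\underline\xi$ for $CI_3$. Each interval has coverage tending to one uniformly on $\Lambda$. Moreover:*

*(a) $\sup_{\Lambda'}E|CI_1|$ is at most the right side of (1.2).*

*(b) The center of $CI_2$ satisfies $\sup_\Lambda E|\hat\theta_\psi-\theta|\le(1+o(1))r_n(t_0)$.*

*(c) Inequality (4.2) holds with probability tending to one uniformly on $\Lambda'$.*

This gives the upper bounds in Theorems 1 and 3. To obtain the factor $1-\alpha$, replace the interval by a single point on an event of probability $\alpha-\eta$ determined by $Z_{11}$. Coverage is still at least $1-\alpha$ for large $n$. Then let $\eta\downarrow0$ and $t_i\downarrow\tau_i$.

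## A Proofs for Section 3

Throughout, $n$ is large, $c$ and $C$ are positive constants, and $\phi$ is the standard normal density on $\mathbb R$ or $\mathbb R^2$. The set $\mathcal M_{A,\xi}$ is closed under shrinking coordinates. For $j\ge2$, the $j$th largest absolute entry of a member is at most $CAj^{-\xi-1/2}$.

**Proof of Proposition 2.** Suppose first that $\xi_1=\xi_2=\xi$. Lemma C.1 and Cauchy–Schwarz give $\omega(\lambda)\le C\lambda^{2-2\rho}$. Vectors with $\lfloor c\lambda^{-2\rho}\rfloor$ entries equal to $\lambda/2$ give a lower bound of the same order.

Repeat each entry of a feasible pair $q$ times and multiply by $q^{-\xi-1/2}$. This turns the function $\Phi(\ell)$ of Lemma C.1 into $q^{-2\xi}\Phi(\ell q^{\xi+1/2})$. By that lemma, uniformly in $q$ as $\lambda\to0$,
$$\omega(\lambda q^{-\xi-1/2})\ge(1-o(1))\,q^{-2\xi}\omega(\lambda).$$
Since $\omega$ is monotone, letting $q\to\infty$ shows that the lower and upper limits of $\omega(\lambda)/\lambda^{2-2\rho}$ agree.

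Now let $\xi_1\ne\xi_2$, and let $a$ denote the sequence with index $\bar\xi$. Put $N=\lfloor N_1\lambda^{-2\kappa}\rfloor$. The definition of $N_1$ gives
$$E_0:=\min_{s>0}\big(s\lambda^2+\underline A^2s^{-2\underline\xi}\big)=N_1\lambda^{2-2\kappa}\Big(1+\frac1{2\bar\xi}\Big).$$
Choose $\lambda^{-2/(2\bar\xi+1)}\ll j_0\ll\lambda^{-2\rho}$. For $j>j_0$ set
$$a_j^*=\sqrt{2\bar\xi}\,\bar Aj^{-\bar\xi-1/2},\qquad b_j^*=\lambda\min(1,a_j^*/a_N^*),$$
and set earlier entries to zero. Comparison with integrals gives $\|b^*\|^2\sim E_0$ and $\sum a_j^*b_j^*\sim\omega_*\lambda^{2-2\rho}$.

We have $a^*\in\mathcal M_{\bar A,\bar\xi}$. The tail $\sum_{j>s}b_j^{*2}$ is at most $E_0-s\lambda^2$ for $s\le N$, and at most $(E_0-N\lambda^2)(N/s)^{2\bar\xi}$ for $s>N$. Both bounds are at most $\underline A^2s^{-2\underline\xi}$. Since $\|a^*\|_\infty=o(\lambda)$, the pair is feasible after scaling by $1-o(1)$.

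Conversely, take a feasible pair ordered so that $|a_j|$ is nonincreasing. The first $j_0$ terms are negligible. The weights $w_j=b_j^*/a_j^*$ are nondecreasing, and constant for $j\ge N$. For $s\ge j_0$ we have $\sum_{j>s}a_j^2\le(1+o(1))\sum_{j>s}a_j^{*2}$. Summation by parts then gives $\sum_{j>j_0}w_ja_j^2\le(1+o(1))\sum a_j^*b_j^*$. Also $\|b\|^2\le(1+o(1))E_0$, so
$$\sum_{j>j_0}\frac{b_j^2}{w_j}\le\sum_{j_0<j\le N}\lambda^2\Big(\frac1{w_j}-\frac1{w_N}\Big)+\frac{\|b\|^2}{w_N}\le(1+o(1))\sum a_j^*b_j^*.$$
Cauchy–Schwarz completes the proof. ∎

**Proof of Proposition 4.** (a) With $U=\min(R,T)$, the function $U-\operatorname{Re}(z-2\sqrt{T+U})^2/2$ belongs to $\mathcal V$ and vanishes at $\sigma(T,R)$. This is the upper bound.

The bound $\tau\ge\sqrt{2T}$ is immediate, so let $S<T$ and $x_1=\sqrt{T+S}$. For $v\in\mathcal V$, the subharmonic function $v+\operatorname{Re}z^2/2$ is at most $\min(x^2-T,x^2/2+S)$. The three lines theorem gives $v(x)\le S-(2x_1-|x|)^2/2$ for $x_1\le|x|\le2x_1$. For $|x|\le x_1$ we have $v(x)\le(S-T)/2<0$. This proves the lower bound.

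(b) The map $v\mapsto cv(\cdot/\sqrt c)$ gives $\tau(cT,cS,0)=\sqrt c\,\tau(T,S,0)$, so take $T=1$. Let $x_*=\sqrt{8/\pi}$ and
$$H=\{x>0,\ x^2-y^2>x_*^2/2\}\setminus[x_*,\infty).$$
On $H$ put $v_*(z)=\operatorname{Re}\int_{x_*}^z\sqrt{x_*^2-\zeta^2}\,d\zeta$, with the principal root. This extends continuously by zero to the slit $[x_*,\infty)$.

On the hyperbola the integrand equals $\bar z$, and at its vertex $v_*=x_*^2/4-1$. So $v_*$ and its gradient agree with those of $|z|^2/2-1$ along the hyperbola. Extend $v_*$ by reflection to $-H$, and by $|z|^2/2-1$ between the two branches.

On $H$ we have $0\le\partial_xv_*\le x$, and $v_*$ increases with $|y|$. Hence $-1\le v_*\le|z|^2/2-1$, and $v_*\ge0$ near interior points of the slits. It follows that $v_*$ is subharmonic, the two endpoints being removable.

For $v\in\mathcal V(1,S,0)$, the difference $v-v_*$ is subharmonic on $H$, nonpositive on $\partial H$, and at most $|z|^2/2$. The upper and lower halves of $H$ lie in sectors of angle $\pi/4$, so by Phragmén–Lindelöf $v-v_*$ is bounded above. The maximum principle then gives $v\le v_*$ on $H$. Since $v_*<0$ on $(-x_*,x_*)$, we get $\tau\ge x_*$.

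For the limit, let $\vartheta\in[0,1]$ be a fixed smooth function of $\ln|z|/\ln r$ that is one for $|z|\le r$ and zero for $|z|\ge r^2$. The function $(1-\epsilon)\vartheta v_*+\epsilon y^2/2$ has distributional Laplacian at least $\epsilon-C/\ln r$. For $r$ large and then $S$ large, it belongs to $\mathcal V(1-\epsilon,S,0)$. It vanishes at $x_*$. Rescale and let $\epsilon\to0$. ∎

We turn to the lower bounds. For a measure $\nu$ on $\mathbb R^2$ of mass $|\nu|\le Ck$, let $\Pi_\nu$ be the law of a $p\times2$ matrix $\mu$ whose rows are i.i.d. with law $(1-|\nu|/p)\delta_0+\nu/p$. Let $f_\nu$ be the density of a row plus $N(0,I_2)$ noise, and let $Q=\sum_j\mu_{j1}\mu_{j2}$.

Say that $\nu$ *fits* $\Lambda$ if, for some fixed $c,C,\eta>0$, the following hold with $\Pi_\nu$-probability tending to one:

- $\mu$ has at most $Ck$ nonzero rows, and its entries are at most $3L$ in size;
- column $i$ lies in $\sqrt n\,\mathcal M_{(1-\eta)A_i,\xi_i}$ for $i=1,2$;
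- $|Q|\le n^{1-c}k^{\underline\xi-\bar\xi}$.

Fitting $\Lambda'$ is defined with the primed quantities.

**Lemma A.1.** *Suppose $\nu_*$ fits $\Lambda'$. Suppose that for each fixed $h\in[-1,1]$, $\nu_h$ fits $\Lambda$, $p\int(f_{\nu_h}-f_{\nu_*})^2/f_{\nu_*}\to0$, and $Q/Q_n\to h$ in $\Pi_{\nu_h}$-probability, where $Q_n>0$. Then*
$$\mathcal L(\Lambda',\Lambda)\ge(1-o(1))\,2(1-\alpha)MQ_n/n,\qquad\mathcal R(\Lambda)\ge(1-o(1))MQ_n/n.$$

*Proof.* Condition each prior on the event in the definition of fitting. Fix $\epsilon\in(0,1)$ and put $B=\mu/\sqrt{(1+\epsilon)n}$, with columns $B_1,B_2$. Then $\|B\|_F\le n^{o(1)}k^{-\underline\xi}$. Draw $(X,Z)$ as in Lemma C.2, and set $Y=\sqrt MX_1$ and $D=\sqrt{(1+\epsilon)/M}\,X_2$. With $\vartheta=-B_1^\top B_2/(1-\|B_2\|^2)$, Assumption 1 holds with
$$\theta=\frac{M\vartheta}{\sqrt{1+\epsilon}},\qquad\gamma=\sqrt M(B_1-\vartheta B_2),\qquad\boldsymbol\pi=\sqrt{(1+\epsilon)/M}\,B_2.$$
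Here $M\ge\sigma_\varepsilon^2\to M$, $\sigma_u^2\to(1+\epsilon)/M$ and $\boldsymbol\pi\in\mathcal M_{C_2,\xi_2}$. The vector $\gamma$ has at most $Ck$ nonzero entries, and $\|\vartheta B_2\|=o(k^{-\bar\xi})$. So the slack $\eta$ gives $\gamma\in\mathcal M_{C_1,\xi_1}$. The parameters therefore lie in $\Lambda$, and by the same argument they lie in $\Lambda'$ under $\nu_*$.

The laws of $\mu$ plus standard normal noise under $\nu_h$ and $\nu_*$ have total variation distance $o(1)$. Let a fair coin choose between the two priors. Its mutual information with an observation tends to zero exactly when the corresponding total variation distance does. By Lemma C.2, the mixture laws $P_h$ and $P_*$ of the regression data also have distance $o(1)$.

Put $\bar r=MQ_n/((1+\epsilon)^{3/2}n)$. Under $P_h$, $\theta/\bar r\to-h$ in probability. Any valid interval therefore satisfies
$$\liminf_nP_*\{\operatorname{dist}(-h\bar r,CI)\le\epsilon\bar r\}\ge1-\alpha.$$
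Integrating over $h$ and applying Fatou's lemma gives $E_*|CI|+2\epsilon\bar r\ge(2(1-\alpha)-o(1))\bar r$. Comparing $P_1$ with $P_{-1}$ gives $\mathcal R\ge(1-o(1))\bar r$. Let $\epsilon\to0$. ∎

The hypotheses of Lemma A.1 treat the two columns alike. In the rest of this appendix we list first the column with index $\bar\xi$.

**Proof of the lower bound in Theorem 1.** Let $k''=n^{1/(2\xi''+1)}$, where $\xi''$ is the index of the second column in $\Lambda'$. Put
$$\tilde m=\min\{k,\max(k'',\sqrt p)\},\qquad K_*=\min\{\sqrt p,\ \sqrt n\,\tilde m^{1/2-\bar\xi}\}.$$
If $\tilde m\ne m$, then $\sqrt p\le\tilde m<m\le n^{1/(2\bar\xi+1)}$, and the minimum defining $K_*$ is $\sqrt p$ for either value. So it suffices to prove the bound $n^{-o(1)}K_*/n$.

Fix a small $\epsilon>0$. Let $N=n^{-\epsilon}\tilde m$, $a=K_*/\tilde m\le1$ and $\nu_h=N\delta_{(ha,1)}$. Let $\nu_*=N\delta_{(0,1)}$ if $\tilde m\le k''$. Otherwise $\tilde m\le\sqrt p$, and we let $\nu_*=0$.

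A vector with at most $2N$ nonzero entries, each at most $x$ in size, lies in $\mathcal M_{x(2N)^{\xi+1/2},\xi}$. Also $K_*\le K=nk^{-\underline\xi-\bar\xi}$. Hence $\nu_h$ fits $\Lambda$ and $\nu_*$ fits $\Lambda'$.

Since $f_{\nu_*}\ge\phi/2$, the divergence in Lemma A.1 is at most $CN^2a^2/p$ in the first case and $CN^2/p$ in the second. Both are $O(n^{-2\epsilon})$. Apply that lemma with $Q_n=Na=n^{-\epsilon}K_*$. ∎

Theorem 3 needs two more lemmas.

**Lemma A.2.** *Let $|\nu|\le Ck$, $\nu\{|x_i|>3L\}\to0$ and $v\in\sqrt n\,\mathcal M_{A,\xi}$. Suppose that uniformly in $0<\ell\le3L$,*
$$\nu\{|x_i|>\ell\}\le(1+o(1))\,\#\{j:|v_j|>\ell\}+n^{-c}(n/\ell^2)^{1/(2\xi+1)}.$$
*Then column $i$ of $\mu$ lies in $\sqrt n\,\mathcal M_{A+o(1),\xi}$ with $\Pi_\nu$-probability tending to one.*

*Proof.* Let $\hat N(\ell)=\#\{j:|\mu_{ji}|>\ell\}$. Represent the $|\mu_{ji}|$ by uniform variables through the quantile transform. Apply Bernstein's inequality at each of the $O(k)$ integer values of the expected count. With probability tending to one, $\hat N(3L)=0$ and
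$$\hat N(\ell)\le(1+1/L)\,\nu\{|x_i|>\ell\}+L^3\quad\text{for all }\ell>0.$$
For $\ell\le3L$ it follows that the column has $\Phi(\ell)=\int_0^\ell2x\hat N(x)\,dx\le(1+o(1))\Psi_{\sqrt nA}(\ell)$. Apply Lemma C.1. ∎

The next lemma says that a coefficient below level $\tau\sqrt L$ can be imitated by a signed measure of much smaller mass. Let $g_0(y)=e^{-|y|}/2$.

**Lemma A.3.** *Let $t<\tau(T,S,R)$. There is $c>0$ such that, for large $n$ and every $x_0\in[0,t\sqrt L]$, some finitely supported signed measure $\zeta$ on $\mathbb R$ satisfies*
$$\int e^{|y|}\,d|\zeta|\le n^{-R-c},\qquad\int\frac{((\delta_{x_0}-\zeta)*\phi)^2}{w}\le n^{-2c},\qquad w=n^{2T}\phi+n^{-2S-2c}\,g_0*\phi.$$

*Proof.* Suppose there is no such $\zeta$. In $L^2(1/w)$, separate $\delta_{x_0}*\phi$ from the convex set of all $\zeta*\phi$ that obey the first inequality. This gives $g$ with $\int g^2w=1$ such that $F=g*\phi$ satisfies
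$$F(x_0)\ge n^{-c}F_0,\qquad F_0:=1+n^{-R}\sup_{y\in\mathbb R}e^{-|y|}|F(y)|<\infty.$$
The function $F$ is entire. Since $g_0*\phi\ge g_0/C$, Cauchy–Schwarz gives
$$|F(x+iy)|\le e^{y^2/2}\min\{n^{-T}e^{x^2/2},\ Cn^{S+c}e^{|x|/2}\}.$$
Consider the continuous subharmonic function
$$v(z)=\max\Big\{-T,\ \frac{1-c}L\ln\frac{|F(\sqrt Lz)|}{F_0}+\frac c2(y^2-x^2)-(3+T)c\Big\}.$$
For large $n$ we have $|x|/\sqrt L-cx^2/2\le c$ for all $x$. The bounds above then show that $v\in\mathcal V(T,S,R)$. But $v(x_0/\sqrt L)\ge-c(4+T+t^2/2)$. For small $c$ this contradicts $t<\tau$. ∎

**Proof of the lower bounds in Theorem 3.** Let $(T,S,R)$ be the parameters in (a) or (b). Put $(K_0,k_0)=(K,k)$ in (a) and $(K_0,k_0)=(k,k')$ in (b). In both cases $kn^{-R}=k_0$, and the weight in Lemma A.3 satisfies
$$K_0^2w=n^d\phi+k_0n^{-2c}g_0*\phi\le n^{o(1)}\big(p\phi+k_0n^{-2c}g_0*\phi\big).\tag{A.1}$$

*Step 1: the coefficients to be concealed.* Fix $t<\tau(T,S,R)$ and a small $\eta>0$. Take a nonnegative pair that attains $\omega(t\sqrt{L/n})$ up to a factor $1-o(1)$. Multiply it by $(1-2\eta)\sqrt n$ and call the result $(a_j,b_j)$.

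Delete the indices that are not among the $\lceil k\rceil$ largest entries of either sequence. If $\xi_1\ne\xi_2$, also delete the $O(n^{1/(2\bar\xi+1)})$ indices with $a_j>1$. These deletions reduce $\sum a_jb_j$ by $O(K)=o(nr_n(t))$. We are left with $N\le2\lceil k\rceil$ nonzero pairs such that
$$\sum_ja_j\le CK,\qquad Q_n:=\sum_ja_jb_j\sim(1-2\eta)^2\,n\,r_n(t)/M.$$

*Step 2: the priors.* If $\xi_1=\xi_2$, put $x_j=(a_j^2+b_j^2)^{1/2}$ and $\iota_j(y)=y(a_j,b_j)/x_j$. Let $\mathfrak m$ be the average over $j$ of the images of $k_0n^{-2c}g_0(y)\,dy$ under $\iota_j$.

If $\xi_1\ne\xi_2$, put $x_j=b_j$ and $\iota_j(y)=(a_j,y)$. Let $\mathfrak m$ be the image of $k_0n^{-2c}g_0(y)\,dy$ under $y\mapsto(0,y)$.

In both cases let $\zeta_j$ be the image under $\iota_j$ of the measure that Lemma A.3 gives for $x_j$. A superscript $\circ$ denotes reflection of the first coordinate. Define
$$\Theta=\sum_j(\delta_{(a_j,b_j)}-\zeta_j),\qquad\nu_\bullet=\mathfrak m+\mathfrak m^\circ+\sum_j(|\zeta_j|+|\zeta_j|^\circ),$$
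$$\nu_h=\nu_\bullet+\tfrac{1+h}2\Theta+\tfrac{1-h}2\Theta^\circ.$$
Then $\nu_h\ge\mathfrak m+\mathfrak m^\circ$ and $|\nu_\bullet|\le Ck_0n^{-c}$. Take $\nu_*=\nu_0$ in (a) and $\nu_*=\nu_\bullet$ in (b).

*Step 3: the divergence.* For a signed measure $\Delta$ let
$$\|\Delta\|_*^2=\int\frac{(\Delta*\phi)^2}{p\phi+(\mathfrak m+\mathfrak m^\circ)*\phi}.$$
With $\Delta=\nu_h-\nu_*$, the divergence in Lemma A.1 is at most $C\|\Delta\|_*^2+C\Delta(\mathbb R^2)^2/p$. The second term is zero in (a), and it is $O(k^2/p)=o(1)$ in (b).

If $\xi_1=\xi_2$, then $K_0=k$. Use the inequality $(\sum F_j)^2/(N^{-1}\sum w_j)\le N\sum F_j^2/w_j$, and in term $j$ integrate out the direction orthogonal to $(a_j,b_j)$. By (A.1) and Lemma A.3, $\|\Theta\|_*\le n^{o(1)-c}N/k\to0$. This covers both parts.

If $\xi_1\ne\xi_2$, then term $j$ of $\Theta*\phi$ is $\phi(u-a_j)$ times the function controlled by Lemma A.3. Since $a_j\le1$,
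$$\int\frac{\phi(u-a_j)^2}{\phi(u)}\,du\le C,\qquad\int\frac{(\phi(u-a_j)-\phi(u+a_j))^2}{\phi(u)}\,du\le Ca_j^2.$$
The triangle inequality gives $\|\Theta\|_*\le n^{o(1)-c}N/k\to0$ in (b). In (a), where $\Delta=h(\Theta-\Theta^\circ)/2$, it gives $\|\Delta\|_*\le n^{o(1)-c}\sum a_j/K\to0$.

*Step 4: the remaining hypotheses.* By symmetry of $\nu_\bullet$ and the moment bound on the $\zeta_j$, we have $EQ=h(Q_n+o(K))$ under $\nu_h$ and $EQ=0$ under $\nu_\bullet$. In each case $\operatorname{Var}Q\le CkL^2=o(K^2)$. So $Q/Q_n\to h$ under $\nu_h$, and $|Q|\le LK$ with probability tending to one under all these priors. Each measure gives mass $O(kn^{-3})$ to points with an entry larger than $3L$ in size.

The absolute values under $\nu_h$ are those of $\sum\delta_{(a_j,b_j)}$ together with extra mass $O(kn^{-c})$. So Lemma A.2 applies to a column with index $\underline\xi$. If $\xi_1\ne\xi_2$, the first column has
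$$\nu_h\{|x_1|>\ell\}\le(1+3n^{-c})\,\#\{j:a_j>\ell\},$$
so the lemma applies to it too. As $K=nk^{\underline\xi-\bar\xi}k^{-2\underline\xi}$, the measure $\nu_h$ fits $\Lambda$.

In (b) we must also show that $\nu_\bullet$ fits $\Lambda'$. Its mass is $O(k'n^{-c})$, so Lemma A.2 with $v=0$ covers a column with index $\underline\xi'$. By (3.1), this leaves only the first column when $\xi_1\ne\xi_2$. For that column put $u=\min\{k,(n/\ell^2)^{1/(2\bar\xi+1)}\}$. Then
$$\nu_\bullet\{|x_1|>\ell\}\le Cn^{-c}\frac{k'}k\,u\le Cn^{-c}u^{\kappa'/\kappa}\le Cn^{-c}(n/\ell^2)^{1/(2\bar\xi'+1)},$$
where the last step uses (3.1). That condition also gives $k^{\underline\xi-\bar\xi}\le(k')^{\underline\xi'-\bar\xi'}$, so the bound on $Q$ holds.

Apply Lemma A.1, with $\Lambda'=\Lambda$ in (a). Then let $\eta\to0$ and $t\uparrow\tau$. ∎

## B Proofs for Sections 4 and 5

**Proof of Lemma 5.** Fix $t'\in(\tau,t)$ and $\epsilon\in(0,1/8)$ with $t'<(1-\epsilon)t$. Let $\delta\in(0,T/2)$ be small in terms of $T,S,R,t,t',\epsilon$.

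Every $v\in\mathcal V$ has $v(0)\le-T$, and $\mathcal V$ is invariant under $z\mapsto-z$. So there are $v\in\mathcal V$ and $x_0\in[0,t']$ with $v(x_0)=-\delta$. Necessarily $x_0^2\ge T$. Put $x_1=x_0/(1-\epsilon)$, $\beta_0=(1-\epsilon)^2+\epsilon<1$ and
$$V(z)=(1-\epsilon^2)\,v((1-\epsilon)z)-\frac\epsilon2\operatorname{Re}(z-x_1)^2.$$
This function is subharmonic. Using $-(x-x_1)^2/2\le x^2/2-x_1^2/4$ for the first line,
$$\begin{aligned}V(z)&\le\beta_0|z|^2/2-T-\epsilon T/8,\\V(z)&\le\beta_0y^2/2+(1-\epsilon^2)S-\epsilon(x-x_1)^2/2,\\V(x)&\le(1-\epsilon^2)R-\epsilon(x-x_1)^2/4.\end{aligned}\tag{B.1}$$

On a small disc around $x_1$ we have $-2\delta\le V\le0$. Let $\vartheta$ be smooth, supported in that disc, and equal to one near $x_1$. Use Lemma C.3(a) with weight $LV$ to solve $\bar\partial u=\bar\partial\vartheta/(z-x_1)$. Then $f=\vartheta-(z-x_1)u$ is entire, $f(x_1)=1$, and
$$\int|f|^2e^{-LV}(1+|z|^2)^{-3}\le Cn^{2\delta}.$$
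Let $V^*(z)$ be the maximum of $V$ on the disc of radius $1/(L(1+|z|))$ around $z$. The mean value inequality gives
$$|f(z)|^2\le n^{3\delta}(1+|z|)^8e^{LV^*(z)}.$$
The function $V^*$ obeys the first two lines of (B.1) up to $O(1/L)$. It obeys the third up to $o(1)$, by continuity for bounded $x$ and by the second line for large $|x|$.

Define
$$q(z)=f(z)\overline{f(\bar z)}+f(-z)\overline{f(-\bar z)},\qquad I=\int_0^txq(x)\,dx,\qquad\chi(\sqrt Lz)=\frac1I\int_0^z\zeta q(\zeta)\,d\zeta.$$
The function $q$ is even, entire and nonnegative on $\mathbb R$. Near $x_1$ we have $|f|\le Cn^{3\delta/2}$. By Cauchy's estimate, $|f|\ge1/2$ on an interval of length $cn^{-3\delta/2}$ around $x_1$. Hence $I\ge n^{-2\delta}$.

Take any $\beta\in(\beta_0,1)$. Integrating along $[0,z]$ and using the first line of (B.1) gives the first bound in (4.1). For $\operatorname{Re}z\ge0$, Cauchy's theorem expresses $\chi_\infty-\chi(\sqrt Lz)$ as the integral along the horizontal ray from $z$ to $+\infty$. The second line of (B.1) then gives the second bound, and evenness covers $\operatorname{Re}z<0$. In both cases the factors $n^{O(\delta)}$ are absorbed because $\delta$ is small.

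The third line gives $\chi_\infty\le n^{(1-\epsilon^2)R+6\delta}$, which settles the case $R>0$. If $R=0$, it gives $x^2(\chi_\infty-\chi(x))\le1$ for $x\ge t\sqrt L$, because $t-x_1\ge t-t'/(1-\epsilon)>0$. Since $\chi_\infty\ge1$, the claim about $\psi$ follows. ∎

Put $\theta^*=\theta-\tilde\theta$, $\boldsymbol\pi^*=\boldsymbol\pi-\tilde{\boldsymbol\pi}$ and $\gamma^*=\gamma-\tilde\gamma+\theta^*\tilde{\boldsymbol\pi}$. The vectors $\gamma^*,\boldsymbol\pi^*$ agree with $\gamma,\boldsymbol\pi$ outside a set $J_0$ of $O(L)$ indices. Given the pilot sample,
$$X_i=B^\top Z_i+(\theta^*u_i+\varepsilon_i,\ u_i)^\top,$$
where $B$ has rows $B_j^\top=(\gamma_j^*+\theta^*\boldsymbol\pi_j^*,\ \boldsymbol\pi_j^*)$. Write its covariance as $\Gamma=B^\top B+\Sigma$. In this appendix let
$$a_j=\sqrt n\,\gamma_j^*/\sigma_\varepsilon,\qquad b_j=\sqrt n\,\boldsymbol\pi_j^*/\sigma_u,\qquad\mu_j=(n_1\hat\Gamma)^{1/2}\Gamma^{-1}B_j.$$
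Let $\mathcal F$ be generated by the pilot sample and the $X_i$. All bounds below are uniform on $\Lambda$.

**Lemma B.1.** *There is $\mathcal E\in\mathcal F$ with $E[(1+|\theta^*|)1_{\mathcal E^c}]=o(1/n)$ on which the following hold.*

*(a) $|\theta^*|+\|B\|_F+\|\hat\Gamma-\Gamma\|=o(1)$, and $|\mu_j|^2=(1+o(1))(a_j^2+b_j^2)$ uniformly in $j$.*

*(b) $\sum_j\min(|\mu_j|^2,1)$ is at most $Ck$, and at most $Ck'$ on $\Lambda'$.*

*(c) Given $\mathcal F$, the density of $(W_j)_{j\le p}$ is at most twice that of independent $N(\mu_j,I_2)$ vectors.*

*Proof.* For each set $J$ of $\lceil L\rceil$ controls, whiten $(Y,D,Z_J)$ and form its pilot Gram matrix. There are $e^{O(L^2)}$ such sets. By Lemma C.3(c), all eigenvalues of all these matrices lie in $1\pm n^{-1/8}$ except with probability $e^{-cn^{1/4}}$. Let $\mathcal E$ be this event intersected with $\|\hat\Gamma-\Gamma\|\le n^{-1/8}$.

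On the eigenvalue event, each pilot fit has population mean squared error within a factor $1+o(1)$ of the best sparse fit. So $\Gamma_{11}\le\sigma_\varepsilon^2+o(1)$ and $\Gamma_{22}\le\sigma_u^2+o(1)$. This gives (a) and $P(\mathcal E^c)\le e^{-cn^{1/4}}$. Part (b) follows from (a) and Lemma C.1.

Always $\sigma_u^2\theta^{*2}\le\hat V/\lambda_{\min}$. Here $\hat V$ is the pilot mean squared error of the best population sparse fit of $Y$, and $\lambda_{\min}$ is the least of the eigenvalues above. We have $E\hat V^2\le C$. Summing the expected traces of the inverse Wishart matrices gives $E\lambda_{\min}^{-1}\le e^{O(L^2)}$. Hölder's inequality yields the bound on $\mathcal E^c$.

Given $\mathcal F$, the $Z_i$ in the second sample are independent $N(B\Gamma^{-1}X_i,I_p-P)$, with $P=B\Gamma^{-1}B^\top$. So the two components of $(W_j-\mu_j)_{j\le p}$ are independent $N(0,I_p-P)$ vectors. The density ratio in (c) is at most $\det(I_p-P)^{-1}$, which tends to one. ∎

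We record two consequences of (4.1). For $z=x+iy\in\mathbb C^2$ and $\zeta^2=z_1^2+z_2^2$,
$$|\zeta|\le|z|,\qquad|\operatorname{Im}\zeta|\le|y|,\qquad|z|^2\le|\zeta|^2+2|y|^2.$$
Let $P(z)$ be a monomial of degree at most two and $W\sim N(\mu,I_2)$. Lemma C.3(b) and the definition of $\mathcal H$ give
$$E|\mathcal H(P\chi[\cdot])(W)|^2\le Cn^{-2T-2c}\ \text{ if }|\mu|\le1,\qquad\sup_w|\mathcal H(P\,(\chi_\infty-\chi[\cdot]))(w)|\le Cn^{S-c}.\tag{B.2}$$

**Lemma B.2.** *Let $\psi$ come from Lemma 5 with $R=0$, and put $v_n^2=n+pn^{-2T-2c}+kn^{2S-2c}$. Alternatively let $\psi\equiv1$ and $v_n^2=n+p$. If $v_n=o(n)$, then*
$$|\hat\theta_\psi-\theta|\le(1+o(1))\frac{\sigma_\varepsilon}{\sigma_un}\,\mathsf b\,1_{\mathcal E}+\Xi,\qquad\mathsf b=\sum_j|a_jb_j|\,(1-\psi(|\mu_j|)),$$
*where $\Xi\ge0$ and $E\,\Xi\le Cv_n/n$.*

*Proof.* For independent $W_j\sim N(\mu_j,I_2)$, the matrix $G(W_j)$ has mean $\mu_j\mu_j^\top\psi(|\mu_j|)$. To bound its variance when $|\mu_j|\le1$, use the first part of (B.2). For the $O(k)$ other indices, use the second part and $\mathcal H(zz^\top)(w)=ww^\top-I_2$. Since $\sum|\mu_j|^2\le Cn$, the variances sum to at most $Cv_n^2$. By Lemma B.1,
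$$\hat\Sigma=\Sigma+\sum_jB_jB_j^\top(1-\psi(|\mu_j|))+\Delta,\qquad E\|\Delta\|^21_{\mathcal E}\le Cv_n^2/n^2.$$
The remainder $\Delta$ includes terms of order $\|\hat\Gamma-\Gamma\|$.

On $\mathcal E\cap\{\|\Delta\|^2\le v_n/n\}$ we have $\hat\Sigma_{22}=\sigma_u^2+o(1)$ and
$$\hat\Sigma_{12}-\theta^*\hat\Sigma_{22}=\sum_j\gamma_j^*\boldsymbol\pi_j^*(1-\psi(|\mu_j|))+O(\|\Delta\|).$$
Clipping only reduces the error there. The rest of $\mathcal E$ has probability $O(v_n/n)$, and the error on it is at most 2. On $\mathcal E^c$ the error is at most $1+|\theta^*|$. ∎

**Proof of Theorem 6.** Work on $\mathcal E$. For $\psi$ with level $t$, let $e_j^2=\min\{1,t^2L/(a_j^2+b_j^2)\}$. Then $\mathsf b\le(1+o(1))\sum e_j^2|a_jb_j|$. The decay of the vector with index $\bar\xi$ gives, for any nonempty set $J$,
$$\sum_{j\in J\cup J_0}e_j^2|a_jb_j|\le CL\sqrt n\,|J|^{1/2-\bar\xi}.\tag{B.3}$$
Next suppose $e_j^2(a_j^2+b_j^2)\le(1+o(1))s^2L$ for all $j\in J$, where $s>0$ is fixed. The sequences $e_j|\gamma_j|/\sqrt M$ and $e_j|\boldsymbol\pi_j|/\sigma_u$, restricted to $J\setminus J_0$, are feasible for $\omega((1+o(1))s\sqrt{L/n})$. The set $J_0$ contributes $O(L^2/n)$. Therefore
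$$\frac{\sigma_\varepsilon}{\sigma_un}\sum_{j\in J}e_j^2|a_jb_j|\le(1+o(1))\,r_n(s).\tag{B.4}$$

*The interval $CI_1$.* Here $v_n=O(\sqrt n)$. Let $U=\sum_j(1-e^{-|\mu_j|^2/4})$, so that $\sum e_j^2(a_j^2+b_j^2)\le CLU$. Apply (B.3) to the $\lceil U\rceil+1$ largest entries of the vector with index $\bar\xi$, and Cauchy–Schwarz to the rest. This gives
$$\mathsf b\le CL\sqrt n\,(1+U)^{1/2-\bar\xi}.$$
For independent $W_j\sim N(\mu_j,I_2)$, $\hat U$ has mean $U$ and variance at most $p$. By Lemma B.1, $\hat m\ge1+U$ with probability tending to one, and $E\hat m\le CLm$ on $\Lambda'$. Lemma B.2 gives coverage, and Jensen's inequality gives the expected length. For $\psi\equiv1$ we have $\mathsf b=0$ and $v_n=O(\sqrt p)$, which handles the second interval.

*The interval $CI_2$.* Here $v_n=O(K)=o(nr_n(t_0))$. Apply Lemma B.2, and apply (B.4) to all indices with $s=t_0$. This gives (b), and Markov's inequality for $\Xi$ gives coverage.

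*The interval $CI_3$.* By Lemma B.1(c) we may bound error probabilities as if the $W_j$ were independent $N(\mu_j,I_2)$. Let $U=\sum_j\chi(|\mu_j|)\ge0$ and $V=\sum_jEg(W_j)^2$. Taking $z=0$ in (4.1) gives $\chi_\infty\le n^{S-c}$, so $|g|\le Cn^{S-c}\le k_*$ by (B.2). The left side of (4.2) thus has mean $\bar U=U+V/k_*$ and variance at most $4V\le4k_*\bar U$.

If $U\ge Lk_*$, Chebyshev's inequality shows that (4.2) holds with probability $O(1/L)$. So $CI_3=CI_2$ with probability tending to one.

If $U<Lk_*$, fewer than $Lk_*$ indices have $|\mu_j|\ge t_1\sqrt L$. By (B.3) they contribute $o(K)$ to $\mathsf b$. For the other indices (B.4) applies with $s=t_1$. So both half-lengths give coverage tending to one.

Finally, suppose the parameter lies in $\Lambda'$. By (B.2) and Lemma B.1(b),
$$V\le C(pn^{-2T-2c}+k'n^{2S-2c})\le k_*^2.$$
As $\chi$ has a double zero at the origin, (4.1) and the Schwarz lemma give $\chi(x)\le Cn^{-c}x^2$ for $|x|\le1$. Hence $U\le Ck'n^{R-c}\le k_*$. So $\bar U\le2k_*$, and Chebyshev's inequality proves (c). ∎

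## C Some General Lemmas

**Lemma C.1.** *Let $\Phi_v(\ell)=\sum_j\min(v_j^2,\ell^2)$ and $\Psi_A(\ell)=\min_{s\ge1}(s\ell^2+A^2s^{-2\xi})$, the minimum being over integers. If $v\in\mathcal M_{A,\xi}$, then $\Phi_v\le\Psi_A$. Conversely, this inequality on $(0,\|v\|_\infty]$ implies $v\in\mathcal M_{A,\xi}$. As $\ell/A\to0$, $\Psi_A(\ell)\sim c_\xi\ell^2(A/\ell)^{2/(2\xi+1)}$ for a constant $c_\xi>0$.*

*Proof.* With the entries ordered by size, $\Phi_v(\ell)\le s\ell^2+\sum_{j>s}v_j^2$, with equality at $\ell=|v_s|$. This proves both implications. The last claim follows by minimizing over real $s$, since the minimizer tends to infinity. ∎

**Lemma C.2.** *Let $V\in\{0,1\}$ and $B\in\mathbb R^{p\times2}$ be random, with $\|B\|_F\le\delta=n^{-c}$. Given $(V,B)$, let $\mathcal D$ consist of $n$ independent draws of*
$$(X,Z)\sim N\left(0,\begin{pmatrix}I_2&B^\top\\B&I_p\end{pmatrix}\right),$$
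*and let $W$ be $\sqrt{(1+\epsilon)n}\,B$ plus standard normal noise, where $\epsilon>0$ is fixed. Then the mutual informations satisfy $I(V;\mathcal D)\le I(V;W)+o(1)$.*

*Proof.* Fix an integer $J$ with $n\delta^J\to0$, then an integer $q\ge4J/\epsilon$, and put $q'=(1+\epsilon/2)q$. A regression block consists of $q$ draws of $(X,Z)$. A means block is $\sqrt{q'}B$ plus standard normal noise. We first show that, uniformly over laws of $(V,B)$ with $\|B\|_F\le\delta$,
$$I(V;\text{regression block})\le I(V;\text{means block})+C\delta^J.\tag{C.1}$$

For either block let $\ell_B$ be the likelihood ratio against $B=0$, and take norms under $B=0$. After a rotation, $\ell_B$ belongs to a smooth Gaussian family of fixed dimension. So for each $r<\infty$ and large $n$, $\|\ell_B-1\|_r\le C_r\delta$ and $\|1/\ell_B\|_r\le C_r$. By convexity the same bounds hold for $\ell_v=E[\ell_B\mid V=v]$ and $\bar\ell=E\ell_B$.

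The mutual information is the average of $\ell_v\ln(\ell_v/\bar\ell)-\ell_v+\bar\ell$. This equals $(1/2+O(\sqrt\delta))(\ell_v-\bar\ell)^2$ where both ratios are within $\sqrt\delta$ of one, and it is at most $(\ell_v-\bar\ell)^2/\bar\ell$ everywhere. Markov's and Hölder's inequalities give
$$I(V;\text{block})=\big(\tfrac12+O(\sqrt\delta)\big)\sum_vP(V=v)\|\ell_v-\bar\ell\|_2^2+O(\delta^J).$$

Let $M_j=E[B^{\otimes j}\mid V=v]-EB^{\otimes j}$. For the means block, $E_0\ell_B\ell_{\tilde B}=\exp(q'\operatorname{tr}B^\top\tilde B)$. Hence
$$\|\ell_v-\bar\ell\|_2^2=\sum_{j\ge1}\frac{(q')^j}{j!}\|M_j\|_F^2.$$
For the regression block, Gaussian integration and the cycle expansion of $\exp(q\sum_r\operatorname{tr}(A^r)/r)$ give
$$E_0\ell_B\ell_{\tilde B}=\det(I_2-B^\top\tilde B)^{-q}=\sum_j\frac1{j!}\sum_{\sigma\in S_j}q^{\operatorname{cyc}(\sigma)}\operatorname{tr}\big[(B^{\otimes j})^\top\tilde B^{\otimes j}P_\sigma\big].$$
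Here $P_\sigma$ is the orthogonal matrix that permutes the factors of $(\mathbb R^2)^{\otimes j}$. Therefore
$$\|\ell_v-\bar\ell\|_2^2\le\sum_{j\ge1}\frac{q(q+1)\cdots(q+j-1)}{j!}\|M_j\|_F^2.$$
The terms with $j>J$ sum to $O(\delta^J)$. Each other term is at most $(1+\epsilon/4)/(1+\epsilon/2)$ times the corresponding term for the means block. This margin absorbs the factors $1+O(\sqrt\delta)$ and proves (C.1).

Now take $\lceil n/q\rceil$ regression blocks and replace them by means blocks one at a time. At each step use the chain rule, and apply (C.1) to the conditional law of $(V,B)$ given all the other blocks. The total error is $O(n\delta^J)=o(1)$. The means blocks together are no more informative than $W$, because $\lceil n/q\rceil q'\le(1+\epsilon)n$. ∎

**Lemma C.3** (quoted results).

*(a) (Hörmander, 1990, Theorem 4.4.2.) Let $V$ be subharmonic on $\mathbb C$ and $\int|g|^2e^{-V}<\infty$. Then $\partial u/\partial\bar z=g$ has a solution with $\int|u|^2e^{-V}(1+|z|^2)^{-2}\le\int|g|^2e^{-V}$.*

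*(b) (Bargmann, 1961.) Let $F$ be entire on $\mathbb C^2$ with $|F(z)|\le Ce^{\beta|z|^2/2}$ for some $\beta<1$. Let $N,N'$ be independent $N(0,I_2)$ vectors. Then for $\mu\in\mathbb R^2$,*
$$E\,\mathcal HF(\mu+N)=F(\mu),\qquad E|\mathcal HF(\mu+N)|^2=E\big|F\big(\mu+(N+iN')/\sqrt2\big)\big|^2.$$
*This is the isometry that sends monomials to Hermite polynomials.*

*(c) (Vershynin, 2012, Corollary 5.35.) The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.*
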